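# Synchronization Without an Equilibrium Point: Power Limit of the Outer-Loop Model of a Grid-Following Inverter under Bandwidth Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**—A grid-following inverter with a phase-locked loop (PLL), DC-link voltage control (DVC) and zero reactive current reference has an equilibrium point only if its input power is at most $U_g^2/2X_g$. No choice of bandwidths changes this condition. This paper shows that the condition is nevertheless unnecessary for synchronization when the bandwidths are switched repeatedly. The analysis assumes ideal current control, a lossless grid of constant reactance, and a nonnegative active current whose limit admits the static maximum. The PLL bandwidth may vary by a factor $r$, and the DVC bandwidth is unrestricted. Under an explicit overdamping condition on the PLL, the supremum of the sustainable power is found in closed form. It exceeds the static limit for every $r>1$ and tends to $r$ times that limit as the current limit is removed. A four-step switching rule approaches it, and no other DC-link controller can exceed it. Two-sided bounds are also given for fast terminal voltage control (TVC) and for a frequency-dependent reactance. All results are analytical.

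## I. Introduction

Grid-following (GFL) inverters synchronize to a terminal voltage that their own current displaces, which restricts the power they can deliver to a weak grid. Transient stability assessment therefore begins by checking that an equilibrium point (EP) exists. For a PLL with fixed current references, the absence of an EP is an established cause of loss of synchronization [1]–[3].

Reference [4] includes the DVC and TVC loops by separating their bandwidths. Without fast TVC it obtains the same requirement, $U_g>\sqrt{2P_{\rm in}X_g}$, whether the PLL or the DVC is faster. Its experiments also show that one change of bandwidth after fault clearance can rescue or destabilize the inverter, but repeated changes are not studied. Reference [2] switches the PLL integral gain, but only where an EP exists. Freezing the PLL, reviewed in [2], gives up phase tracking. The impedance-conditioned PLL [5] does raise the power limit, but it alters the PLL input and thereby moves the EPs. Whether positive, time-varying gains alone can raise the limit does not appear to have been asked.

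To answer this question, a *bandwidth switching method* is proposed for the model of [4]. It keeps the inverter synchronized indefinitely, with a regulated DC link, at powers for which no setting has an EP. For a constant reactance, no TVC and a sufficiently overdamped PLL, a matching upper bound is proved over all schedules and all nonnegative, limited active currents.

Unlike stabilization by switching through a stable convex combination of modes [6], the effect occurs although no convex combination of the settings has an EP. It is closer to vibrational control [7]. The proofs use storage functions to bound average performance [8], Filippov's sliding dynamics [9], periodic averaging [10], and the energy function for proportional-integral (PI) loops given in [11].

## II. The Proposed Bandwidth Switching Method

### A. Modelling of a GFL inverter

The inverter of [4] is a current source connected to a voltage $U_g$ through a reactance $X_g$. Until Section III-D, $i_q=0$ and the reactance does not depend on the PLL frequency. Define

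$$
i=\frac{X_gi_d}{U_g},\quad I=\frac{X_gI_{\rm limit}}{U_g},\quad P=\frac{X_gP_{\rm in}}{U_g^2},\quad
E=\frac{X_gC_{\rm dc}}{2\omega_sU_g^2}\left(v_{\rm dc}^2-V_{\rm dc,ref}^2\right).
$$

The scaled bandwidths are $a=U_g\omega_{\rm pll}$ and $b=U_g\omega_{\rm dvc}$. The positive tuning constants of [4] enter as $\zeta=k_{\rm i,pll}/k_{\rm p,pll}$ and $\kappa=\zeta_{\rm dvc}/U_g$. With PLL angle $\delta$ and PLL integrator state $x$, the model is

$$\dot\delta=w+x,\qquad \dot x=\zeta w,\qquad w=a(i-\sin\delta),\tag{1a}$$

$$\dot E=e,\qquad \frac{di}{dt}=be+\kappa b^2E,\qquad e=P-i\cos\delta.\tag{1b}$$

The DVC is in the incremental form used in [4], so $i$ is continuous when $b$ changes. Throughout, $s=\sin\delta$ and $c=\cos\delta$. An EP requires $i=s$ and $P=sc$, hence $P\le1/2$.

The bandwidths may now vary in time, with $0<a_-\le a(t)\le a_+$ and $b(t)>0$. Let $r=a_+/a_-$. It is assumed that $I\ge1/\sqrt2$, so that the current limit admits the static maximum.

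A power $P$ is called *sustainable* if some schedule gives a solution for all $t\ge0$ with $0\le i\le I$, $|\delta|\le\pi$ and $E$ bounded. The supremum of the sustainable powers is denoted by $P_{\max}$.

### B. Bandwidth switching method

Fix $b_->0$, a small $\eta>0$, and $b_+\ge\eta^{-3}$. The following steps are repeated:

1. Set $(a,b)=(a_+,b_-)$ until $E$ rises to $\eta^2$.
2. Set $(a,b)=(a_-,b_+)$ until $i$ rises to $I-\eta$.
3. Set $(a,b)=(a_-,b_-)$ until $E$ falls to $-\eta^2$.
4. Set $(a,b)=(a_-,b_+)$ until $i$ falls to $\eta$.

If $b_-\ll a_-\ll b_+$, each step uses one of the two separated bandwidth sequences of [4].

The PLL integrator forces the mean of $a(i-s)$ to vanish, which does not force the mean $q$-axis voltage $i-s$ to vanish. The rule gives most weight to the intervals of low current, when the terminal voltage is close to the grid voltage. The inverter thus supplies reactive power on average, although $i_q=0$ in its own frame.

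## III. Power Limit Analysis Based on the Proposed Method

Let $\beta=(r-1)/I$. For $0\le\delta\le\pi/2$, define

$$\nu(\delta)=\frac{c}{\min\{1+\beta s,\ r\}},\qquad H(\delta)=r\,s\,\nu(\delta).\tag{2}$$

The curve $H$ replaces the static power-angle curve $sc$. Its unique maximum is at the angle $\delta_*\in(0,\pi/4]$ given by

$$\boxed{\ \beta\sin^3\delta_*+2\sin^2\delta_*=1,\qquad P^*(r,I)=H(\delta_*)=r\,\frac{\sin^3\delta_*}{\cos\delta_*}\ }\tag{3}$$

The derivation of (3) and all proofs are given in the Appendices.

### A. Arbitrary bandwidth schedule

**Theorem 1.** *Let $a(t)\in[a_-,a_+]$ and $i(t)\in[0,I]$ be measurable, and let $\bar P=\max\{P^*,\,5\zeta/a_-\}$. As long as the solution of (1a) satisfies $|\delta|\le\pi$,*

$$\int_0^t i\,\max\{\cos\delta,0\}\,d\tau\le\bar P\,t+C,$$

*where $C$ depends only on $a_-$, $\zeta$ and $x(0)$.*

The DVC equation is not used, so the bound covers any DC-link controller or limiter that keeps $i$ in $[0,I]$. If $P>\bar P$, either $\delta$ leaves $[-\pi,\pi]$ or the DC-link energy grows at least linearly.

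Some dependence on damping is unavoidable. For $r=1$, $I>1/\sqrt2$ and $\zeta>\sqrt2\,a$, a small periodic current ripple exports a mean power above $1/2$ (Appendix A-C).

### B. Switching of both bandwidths

**Theorem 2.** *Let $0<P<P^*$. Suppose that initially $x=E=0$, $0<\delta<\pi/2$, $\sin\delta<I$, and*

$$0<i\cos\delta<P<H(\delta).\tag{4}$$

*For every sufficiently small $\eta$, the rule of Section II-B gives $0<i<I$, $|\delta|<\pi/2$ and $|E|\le2\eta^2$ for all $t\ge0$. It switches finitely often in any bounded time interval.*

Such initial states exist for every $P\in(0,P^*)$: take $\delta$ slightly below $\delta_*$. Theorems 1 and 2 therefore give the main result.

**Corollary 1.** *If $5\zeta\le a_-P^*$, then $P_{\max}=P^*(r,I)$.*

For $r=1$, (3) gives $P^*=1/2$. For $r>1$, $P^*>H(\pi/4)\ge1/2$. In particular, $a_-\ge10\zeta$ is always enough for Corollary 1. Furthermore,

$$\lim_{I\to\infty}P^*=\frac r2,\qquad \lim_{r\to\infty}P^*=I.$$

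With ample current capacity, the bandwidth ratio therefore multiplies the static limit. With a large ratio, $P^*$ corresponds to nearly $U_gI_{\rm limit}$, the limit in an infinitely strong grid.

### C. Switching of the PLL bandwidth with a fixed DVC

The large bandwidth $b_+$ can be avoided by modulating the current reference. Let the DVC have any fixed bandwidth $b$ and output $u$, and set

$$\dot u=be+\kappa b^2E,\qquad i=m(t/T)\,u,\qquad a=\hat a(t/T).\tag{5}$$

Here $m\ge0$ and $\hat a\in[a_-,a_+]$ are continuous and 1-periodic, and the mean $\langle m\rangle$ equals 1. Define

$$\chi=\frac{\langle\hat am\rangle}{\langle\hat a\rangle},\qquad \sigma=\left\langle(m-1)^2\right\rangle^{1/2}.$$

**Theorem 3.**

1. *The averaged system of (5) is the fixed-bandwidth inverter with $a=\langle\hat a\rangle$ and reactance $\chi X_g$.*
2. *If $0<\chi P<1/2$ and $T$ is small enough, there is an exponentially stable $T$-periodic solution within $O(T)$ of the stable EP of that system.*
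3. *Every $P\in(0,P^*)$ is obtained in this way with $0\le i<I$.*
4. *The ripple satisfies $\chi\ge1-\sigma(r-1)/(2\sqrt r)$. This bound is best possible for $\sigma\le r^{-1/2}$.*

The averaged effect is that of the virtual impedance in [5]. Here, however, a prescribed fraction of the actual reactance is removed without estimating it.

### D. Impact of the TVC loop and of the frequency-dependent reactance

With $q=-X_gi_q/U_g$, the TVC of [4] changes the power error to $e=P-ic-qs$ and adds

$$\dot q=\omega\,[Q(\delta)-q],\qquad Q(\delta)=\frac{k_vX_g}{1+k_vX_g}\left(\frac{V_{\rm ref}}{U_g}-c\right),$$

where $k_v>0$ and $\omega=(1+k_vX_g)\omega_{\rm tvc}$ are constant.

**Proposition 1.** *Let $I\ge1$ and $P^*_{\rm tvc}=\max_{[0,\pi/2]}(H+Qs)$. Any power sustained with $0\le\delta\le\pi/2$ is at most $P^*_{\rm tvc}+\zeta/(2a_-)$. With finitely many exceptions, each $P\in(0,P^*_{\rm tvc})$ is sustainable in this angle range once $\omega_{\rm tvc}$ is large enough.*

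The frequency dependence of the reactance in [4] replaces $w$ by $a[i(1+\ell\dot\delta)-s]$, where $\ell=1/\omega_s$. Define

$$\epsilon=7\zeta\ell,\qquad r_1=r(1-a_-\ell I),\qquad r_2=\frac{r}{1-a_+\ell I}.$$

**Proposition 2.** *With this term and without TVC, suppose that $a_+\ell I<1$, $\epsilon<1$ and $r_1\ge1$. Then*

$$(1-\epsilon)P^*(r_1,I)\le P_{\max}\le\frac{\max\{P^*(r_2,(1+\epsilon)I),\ 5\zeta/a_-\}}{1-\epsilon}.$$

## IV. Analysis under Various Faults

The formulas are evaluated for the parameters of [4]: $X_g=0.47$ pu, $P_{\rm in}=1$ pu, $I_{\rm limit}=2.5$ pu, $\zeta=1/4$ and a 50 Hz grid. TVC is absent, and all PLL bandwidths are values used in [4].

### A. Voltage sag fault

**Table I. Power limit in pu versus PLL bandwidth configuration**

| $U_g$ | Static limit | 2–15 Hz ($r=7.5$) | 0.4–16 Hz ($r=40$) |
|---|---|---|---|
| 0.9 pu | 0.86 | 1.61 | 1.98 |
| 0.6 pu | 0.38 | 0.94 | 1.26 |

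The condition of Corollary 1 holds in all four switched cases. Neither sag leaves an EP. By Theorem 1, neither can be sustained at any fixed PLL bandwidth of at least 0.4 Hz, whatever the DVC does.

For the 0.9 pu sag, [4] reports critical clearing times of about 0.16 s and 0.2 s at PLL bandwidths of 15 Hz and 2 Hz. The pre-fault angle is $35.0^\circ$. With $r=7.5$, $H(35.0^\circ)=0.91$ exceeds $P=0.58$, so (4) holds at fault onset. Under the switching rule, model (1) therefore needs no fault clearance. The same holds for the 0.6 pu sag with $r=40$, where $H(35.0^\circ)=1.51$ and $P=1.31$.

With the frequency-dependent reactance, Proposition 2 replaces the entry 1.61 pu by a value between 1.58 and 1.75 pu.

A small modulation suffices for the 0.9 pu sag, which requires $\chi<0.86$. With $r=40$, an RMS current ripple of 5% gives $\chi\approx0.846$. The corresponding waveform is a notch of depth 32% occupying 2.4% of each period.

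### B. Phase jump fault and input power variation

In [4], the unstable EP bounds the admissible angle when the DVC is faster and the admissible current when the PLL is faster. At $U_g=1$, the two EPs are $19.9^\circ$ and 0.52 pu apart. In the averaged model with $\chi=0.846$, these distances become $37.3^\circ$ and 1.14 pu. Both increase together, whereas fixed bandwidths change neither.

## V. Conclusions

The existence of an EP is not necessary for synchronization of the outer-loop GFL model when its bandwidths can be switched. Under the assumptions of Corollary 1, the static power limit is replaced exactly by (3). That limit is approached either by switching both bandwidths or by modulating the PLL bandwidth together with the current.

The constructions require sufficiently fast switching, and no explicit rate is given. As in [4], the inner current loop and the voltage $L_g\,di_d/dt$ are omitted. They restrict the attainable rate in hardware, and no simulation or experiment is reported here. The exact limits with TVC, with a frequency-dependent reactance, or with a lightly damped PLL are not determined.

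## Appendix A: Derivation of the Upper Bound

### A. Properties of the power-angle curve

For $0\le\delta\le\pi/2$ and $s\le I$,

$$H'=r\,\frac{1-2s^2-\beta s^3}{(1+\beta s)^2},\qquad \nu'=-\frac{s+\beta}{(1+\beta s)^2}.\tag{A1}$$

For $s\ge I$, one has $\delta\ge\pi/4$, $H=sc$ and $\nu=c/r$. Hence $H$ increases up to $\delta_*$ and then decreases. A subscript $*$ denotes a value at $\delta_*$. Since $1+\beta s_*=c_*^2/s_*^2$, it follows that $\nu_*=s_*^2/c_*$, which proves (3).

Extend the functions continuously by $(\nu,H)=(1,0)$ on $[-\pi,0]$ and $(\nu,H)=(0,0)$ on $[\pi/2,\pi]$. Put $y=\delta-\delta_*$.

**Lemma 1.** *For $|\delta|\le\pi$, $\ (y+\nu_*-\nu)^2\le20\,(1-H/P^*)$.*

*Proof.* For $\delta\le0$, the inequality $\nu_*=\sin\delta_*\tan\delta_*\ge\delta_*^2$ gives

$$|y+\nu_*-\nu|\le\pi+1+\delta_*-\delta_*^2\le\pi+\tfrac54<\sqrt{20}.$$

For $\delta\ge\pi/2$, the same quantity is at most $\pi+1$. On $(0,\pi/2)$, it suffices to bound both $y^2$ and $(\nu-\nu_*)^2$ by $5(1-H/P^*)$.

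Let $g=P^*/H\ge1$. For $s\le I$, $g$ is a nonnegative combination of $\csc2\delta$ and $\sec\delta$. Thus $g''\ge g\ge1$ and $g\ge1+y^2/2$. For $s>I$, $g'\ge0$ and $g''\ge4$. Splitting $y=y_1+y_2$ at $\delta=\arcsin I$ then gives

$$g\ge1+\tfrac12y_1^2+2y_2^2\ge1+\tfrac25y^2.$$

Since $y^2\le\pi^2/4<5/2$, both cases yield

$$1-H/P^*\ge\frac{y^2}{5/2+y^2}\ge\frac{y^2}{5}.$$

For $s_*\le s\le I$, one has $2s+\beta s^2\ge1/s_*\ge1$, so $(1+\beta s)^2\ge1+\beta$ and $|\nu'|\le1$. Also $|\nu'|\le1$ for $s>I$. Hence $|\nu-\nu_*|\le|y|$ when $\delta\ge\delta_*$.

For $\delta\le\delta_*$, the inequalities $\nu s\le\nu_*s_*$, $\nu\le1$ and $2s+\beta s^2\le1/s_*$ give

$$0\le\nu-\nu_*\le1-s/s_*\le1-2s^2-\beta s^3.$$

Moreover, $(s+\beta)P^*/r\le(s_*^4+\beta s_*^3)/c_*=c_*^3\le1$. By (A1), $H'/P^*\ge(\nu-\nu_*)|\nu'|$. Integration from $\delta$ to $\delta_*$ gives $1-H/P^*\ge(\nu-\nu_*)^2/2$. ∎

### B. Proof of Theorem 1

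First, for every admissible $a$, $i$ and $\delta$,

$$i\max\{c,0\}\le H+\nu w/a_-.\tag{A2}$$

On $[-\pi,0]$ this follows from $w\ge a_-i$, and on $[\pi/2,\pi]$ both sides vanish. On $(0,\pi/2)$ it is equivalent to

$$a_-\min\{1+\beta s,r\}\,i\le a(i-s)+a_+s.$$

For $s>I$, this reads $(a_+-a)(i-s)\le0$, which holds. For $s\le I$, both sides are affine in $i$. At $i=0$ and $i=I$, the inequality reduces to $(a_+-a)s\ge0$ and $(a-a_-)(I-s)\ge0$. This proves (A2).

Next, let $\theta=\delta-x/\zeta$. By (1a),

$$\dot\theta=x=\zeta(\delta-\theta),\tag{A3}$$

so $|\theta|\le\pi+|x(0)|/\zeta$. With $\vartheta=\theta-\delta_*$, the function

$$S=\int_0^\delta\nu-\nu_*\vartheta-\tfrac12\vartheta^2$$

is therefore bounded. Differentiating it and using $AB\le(A+B)^2/4$ gives

$$\nu w=\dot S+\zeta(y-\vartheta)(\vartheta+\nu_*-\nu)\le\dot S+\frac\zeta4(y+\nu_*-\nu)^2.\tag{A4}$$

Combining (A2), (A4) and Lemma 1,

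$$i\max\{c,0\}-\frac{\dot S}{a_-}\le H+\frac{5\zeta}{a_-}\left(1-\frac H{P^*}\right)\le\bar P.$$

The last step holds because the middle expression is a convex combination of $P^*$ and $5\zeta/a_-$. Integration completes the proof. ∎

### C. Lightly damped PLL

For constant $a$, take $\theta=\pi/4+\mu\sin\Omega t$. Then $x=\dot\theta$, $\delta=\theta+\dot\theta/\zeta$ and $i=\sin\delta+\ddot\theta/(\zeta a)$ solve (1a). Expansion in $\mu$ gives

$$\langle ic\rangle=\frac12+\frac{\mu^2}{2}\left(\frac{\Omega^2}{\sqrt2\,\zeta a}-\frac{\Omega^2}{\zeta^2}-1\right)+O(\mu^3).$$

If $\zeta>\sqrt2\,a$ and $I>1/\sqrt2$, choosing $\Omega$ large and then $\mu$ small gives $\langle ic\rangle>1/2$ with $0<i<I$.

## Appendix B: Reduced-Order Model Derivation

### A. Reduction of the switched system

Let $z$ collect the states other than $i$ and $E$, with smooth dynamics $\dot z=F(z,a,i)$ and smooth power error $e(z,i)$. Let $(F_0,e_0)$ and $(F_1,e_1)$ be their values at $(a,i)=(a_+,0)$ and $(a_-,I)$. On $\mathcal D=\{z:e_0>0>e_1\}$, define

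$$d=\frac{e_0}{e_0-e_1},\qquad f=dF_1+(1-d)F_0.$$

**Lemma 2.** *Suppose that the solution of $\dot{\bar z}=f(\bar z)$ from $z(0)$ stays in $\mathcal D$ and converges to an equilibrium in $\mathcal D$ with a Hurwitz Jacobian. Suppose that initially $E=0$, $0<i<I$ and $e>0$. For small $\eta$, the switching rule gives $z-\bar z=O(\eta)$, $0<i<I$ and $|E|\le2\eta^2$, uniformly for $t\ge0$. The switching instants do not accumulate.*

*Proof.* Choose $\rho>0$ such that the closed $2\rho$-neighborhood of the orbit of $\bar z$ lies in $\mathcal D$. The following estimates hold while $|z-\bar z|\le\rho$, with constants independent of $\eta$ and $b_+$.

In step 2, while $\eta^2/2\le E\le2\eta^2$,

$$di/dt\ge\tfrac12\kappa b_+^2\eta^2-Cb_+\ge\tfrac14\kappa\eta^{-4}.$$

The step therefore ends within time $O(\eta^4)$, before $E$ can leave this interval. Step 4 is symmetric.

In steps 1 and 3, $di/dt$ and $\dot e$ are bounded, and $e$ starts bounded away from zero with the required sign. Each such step lasts between two positive multiples of $\eta^2$ and changes $i$ by $O(\eta^2)$. This gives the bounds on $i$ and $E$ and excludes accumulation. Steps 2 and 4, together with the initial step 1, occupy time $O(\eta^2)$ in any unit interval.

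Let $\Gamma=(F_1-F_0)/(e_0-e_1)$, so that $F_j+\Gamma e_j=f$ for $j=0,1$. The variable $\xi=z+\Gamma(z)E$ satisfies

$$\dot\xi=F+\Gamma e+E\,(D\Gamma)F=f(\xi)+R(t).$$

The remainder $R$ is bounded. It is $O(\eta)$ in step 3 and in every step 1 except the first, because $i$ is then within $O(\eta)$ of $I$ or $0$, respectively. Hence its absolute integral over any unit interval is $O(\eta)$.

The matrix $Df(\bar z(t))$ tends to a Hurwitz matrix, so its transition matrix is bounded by $Ce^{-\lambda(t-\tau)}$ for some $\lambda>0$. Put $Y(t)=\sup_{[0,t]}|\xi-\bar z|$. Variation of constants gives $Y\le C\eta+CY^2$, with $Y(0)=0$. By continuity, $Y\le2C\eta$ for small $\eta$. Thus $|z-\bar z|$ never reaches $\rho$. ∎

### B. Proof of Theorem 2

Here $z=(\delta,x)$, $d=P/(Ic)$ and $\mathcal D=\{Ic>P\}$. The reduced model is

$$\dot\delta=\Phi+x,\qquad\dot x=\zeta\Phi,\qquad\Phi=d\,a_-(I-s)-(1-d)a_+s.\tag{A5}$$

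In $\mathcal D$, $\Phi>0$ when $s\le0$, and $\Phi=a_-(P-H)/\nu$ when $0\le s\le I$. Let $\delta_0\in(0,\delta_*)$ solve $H=P$. The characteristic polynomial at $(\delta_0,0)$ is $\lambda^2+k\lambda+\zeta k$ with $k=a_-H'/\nu>0$, so the Jacobian is Hurwitz.

Choose $\delta_1$ slightly above $\delta(0)$ with $H(\delta_1)>P$ and $\sin\delta_1<I$. Since $H<Ic$ for $0<s<I$ and $c>0$, the strip $|\delta|\le\delta_1$ lies in $\mathcal D$, and $i(0)<I$. The only zero of $\Phi$ in this strip is $\delta_0$.

Following [11], let

$$V=\frac{x^2}{2\zeta}+\Pi(\delta),\qquad\Pi(\delta)=-\int_{\delta_0}^\delta\Phi,\qquad\text{so that}\quad\dot V=-\Phi^2.$$

Initially $V<\Pi(\delta_1)$, because $\Phi<0$ on $(\delta_0,\delta_1]$. The even part of $\Phi$ is $a_-P/c>0$, so $\Pi(-\delta_1)>\Pi(\delta_1)$. The reduced solution is therefore bounded and remains in the strip. By LaSalle's principle it converges to $(\delta_0,0)$, and Lemma 2 applies. ∎

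### C. Proof of Theorem 3

Averaging gives $w=\langle\hat a\rangle(\chi u-s)$ and $e=P-uc$. Hence $(\delta,x,\chi u,\chi E)$ obeys (1) with power $\chi P$, which is part 1.

For part 2, consider the EP $\delta=\frac12\arcsin(2\chi P)$, $u=s/\chi$, $x=E=0$. Write $a=\langle\hat a\rangle$, $A=\zeta a$, $B=\kappa b^2$, $M=aB+bA$ and $D=\cos2\delta\in(0,c^2)$. The characteristic polynomial is

$$[\lambda^2+c(a\lambda+A)][\lambda^2+c(b\lambda+B)]-s^2(a\lambda+A)(b\lambda+B).$$

Its coefficients after the leading one are positive:

$$n_1=c(a+b),\quad n_2=c(A+B)+Dab,\quad n_3=DM,\quad n_4=DAB.$$

The remaining Routh–Hurwitz condition holds because

$$\frac{n_1n_2n_3-n_3^2-n_1^2n_4}{Dc^2}>(a+b)(A+B)M-M^2-(a+b)^2AB=ab(A-B)^2.$$

The averaging theorem [10, Thm. 10.4] applies to a field that is periodic in $t/T$ and continuous together with its first two state derivatives. For small $T$, it gives an exponentially stable periodic solution within $O(T)$ of any averaged equilibrium with a Hurwitz Jacobian. Part 2 follows.

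For part 3, let $(m,\hat a)=(1/d,a_-)$ on the fraction $d=rs_*/[I+(r-1)s_*]$ of the period, and $(0,a_+)$ elsewhere. Then $\chi=(1+\beta s_*)/r$, $\chi P^*=s_*c_*$ and $\chi d=s_*/I$. For $P<P^*$, the averaged angle is below $\delta_*$, so the peak current $s/(\chi d)$ is below $I$. These strict inequalities survive smoothing by a narrow convolution and the $O(T)$ correction.

For part 4, the variance of $\hat a$ is at most $(a_+-a)(a-a_-)$. The Cauchy–Schwarz inequality and maximization over $a$ give

$$1-\chi\le\sigma\,\frac{\sqrt{(a_+-a)(a-a_-)}}{a}\le\sigma\,\frac{r-1}{2\sqrt r}.$$

Equality holds for $(m,\hat a)=(1-\sigma\sqrt r,\,a_+)$ on the fraction $1/(r+1)$ and $(1+\sigma/\sqrt r,\,a_-)$ elsewhere. Continuous waveforms approximate this pair. ∎

## Appendix C: Extensions of the Model

### A. Proof of Proposition 1

Both $Q$ and $\sin$ increase strictly on $[0,\pi/2]$. There is therefore a continuous nondecreasing function $\psi$ on $\mathbb R$ with $\psi(Q(\delta))=s$. Since $(q-Q)(s-\psi(q))\le0$,

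$$qs\le Qs-\frac1\omega\frac d{dt}\int_0^q\psi,$$

and $q$ is bounded. Inequality (A4) remains valid when $(\delta_*,\nu_*)$ is replaced by $(\pi/4,1/2)$ throughout. Its last term is then at most $\zeta(\pi/4+1/2)^2/4<\zeta/2$. Combining these inequalities with (A2) and averaging over time gives the upper bound.

For the lower bound, $G=H+Qs$ is analytic on $[0,\pi/2]$ and $G(0)=0$. If $P$ is not one of its finitely many critical values, the first root $\delta_0$ of $G=P$ has $G'>0$. The reduced model consists of the TVC equation and (A5) with $\Phi=a_-(P-qs-H)/\nu$. Its equilibrium $(\delta_0,0,Q(\delta_0))$ lies in $\mathcal D$, because $0<e_0=H<Ic$ there.

As $\omega\to\infty$, one eigenvalue tends to $-\infty$. The others tend to the roots of $\lambda^2+k\lambda+\zeta k$ with $k=a_-G'/\nu>0$. For large $\omega$, Lemma 2 applies from this equilibrium with a small initial current. ∎

### B. Proof of Proposition 2

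Solving for $w$ gives

$$w=\frac{a}{1-a\ell i}\,(j-s),\qquad j=i(1+\ell x).$$

If $|\delta|\le\pi$ for all time, (A3) implies that eventually $|x|\le7\zeta$. From then on, (1a) holds with a gain in $[a_-,r_2a_-]$ and a current $j\in[0,(1+\epsilon)I]$. Since $i\le j/(1-\epsilon)$, Theorem 1 gives the upper bound.

For the lower bound, let $\tilde a=a_-/(1-a_-\ell I)$, and form $\nu$, $H$, $P^*$ and $\delta_*$ with the ratio $r_1=a_+/\tilde a$. The reduced model is (A5) with

$$\Phi=\frac{\tilde a}{\nu}(P-H)+\frac{\tilde a\ell P}{c}\,x.$$

Let $0<P<(1-\epsilon)P^*$, and let $\delta_0<\delta_*$ solve $H=P$. The Jacobian at $(\delta_0,0)$ has determinant $\zeta\tilde aH'/\nu>0$. Since $\nu\le c$, its trace is at most $-\tilde a(H'-\zeta\ell P)/\nu$. Convexity of $g=P^*/H$ and $\delta_*-\delta_0<1$ give $-g'\ge g-1$ at $\delta_0$. Therefore

$$H'/P=-g'/g\ge1-P/P^*>\epsilon>\zeta\ell.$$

The trace is negative, and Lemma 2 applies from this equilibrium with a small initial current. ∎
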